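# Optimal Task Generalisation under Discounting in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent world value function stores one entry per joint goal and yields the optimal policy for every choice of terminal rewards. This guarantee concerns undiscounted returns. With a discount factor $\gamma$, the best way to reach a fixed joint goal depends on the task. We ask how many entries per joint goal exact zero-shot transfer then requires. We consider deterministic worlds with a constant step reward in which no goal is worse than never terminating. For $n$ agents and effective horizon $H=1/(1-\gamma)$, we prove that $n!\,H^{n-1}$ entries suffice, however large the world is. The worst-case number is exactly $n!$ if and only if $\gamma\le 1/n$, and it is $\Theta(H^{n(n-1)/(n+1)})$ for every fixed $n$. For all $n\le H$ it is $n!\,H^{n(n-1)/(n+1)}$ up to factors $O(n^{5/2})$ and $O_\varepsilon(H^\varepsilon)$. The worst case occurs for trains that interact only through collisions.

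## 1 Introduction

Teams of warehouse robots or trains often face many tasks in one environment, with the value of each destination changing from task to task. Rosen et al. (2024) show that such a team needs to learn only once. Their multi-agent world value function (WVF), which extends that of Nangue Tasse et al. (2020), stores the best way of reaching each joint goal. A new task is solved by adding its terminal rewards and maximising over joint goals.

This relies on returns being undiscounted, whereas reinforcement learning (RL) usually discounts them. For one agent with a constant step reward the difference is small, since the quickest route to a desirable goal remains the best. Now consider two robots whose routes cross, so that one must wait. Without discounting it does not matter which. With discounting, the robot with less to gain should give way. One entry per joint goal is then insufficient, and a large world offers arbitrarily many ways of trading one agent's delay against another's. How large must a WVF become?

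Successor features give a general framework for this kind of transfer (Barreto et al., 2017), and Zhao & Li (2026) study when they can be composed safely in teams. Alegre et al. (2022) show that a convex coverage set of successor features gives optimal transfer, at a cost governed by the size of that set. In general this size grows with the environment. Two-objective shortest path problems on $N$ vertices can require $N^{\Omega(\log N)}$ paths (Carstensen, 1983), and stochastic goal-reaching can require exponentially many policies in the number of goals (Terrés-Caballero & van Hoof, 2026). We know of no earlier bound for exact discounted transfer in teams that is independent of the state space.

We prove such a bound and determine its order. The question reduces to counting points in convex position whose coordinates are powers of $\gamma$. The closest geometric work concerns *empty* polytopes in such grids. In the plane, Ambrus et al. (2024) show that the maximum number of vertices is finite and lies between $\Omega(\sqrt H)$ and $O(H\log H)$. Arun & Dillon (2024) give a lower bound of order $H^{(n-1)/2}$ in dimension $n$. We instead count the vertices that face the positive orthant, without an emptiness condition, and obtain matching bounds in every dimension. Our exponent is the one known for the ordinary integer lattice in a ball of radius $H$ (Andrews, 1963; Bárány & Larman, 1998), although arrival times here are unbounded.

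## 2 Background

We use the collaborative multi-agent Markov decision processes of Rosen et al. (2024). A centralised controller chooses joint actions $\mathbf a$ from a finite set $\mathcal A$ for agents $1,\dots,n$. The joint state $\mathbf s=(s^1,\dots,s^n)\in\mathcal S$ evolves deterministically, and $\mathcal S$ may be infinite. Agent $i$ has a finite, non-empty set of goals $\mathcal G^i$, and $\mathcal G=\prod_i\mathcal G^i$ is the set of joint goals.

On entering $g\in\mathcal G^i$ in task $M$, agent $i$ receives $\hat R^i_M(g)$ and terminates. It then keeps its state and receives zero reward. The team reward is the sum of the agent rewards. Tasks in a *world* differ only in their terminal rewards.

Let $\tilde I(\mathbf s)$ be the set of non-terminated agents. For undiscounted returns, Rosen et al. (2024, Theorem 5) obtain

$$Q^*_M(\mathbf s,\mathbf a)=\max_{\mathbf g\in\mathcal G}\Big\{\bar Q^*_B(\mathbf s,\mathbf g,\mathbf a)+\sum_{i\in\tilde I(\mathbf s)}\hat R^i_M(g^i)\Big\},\tag{1}$$

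where $\bar Q^*_B$ is the optimal WVF of the task with zero terminal rewards.

From now on returns are discounted by $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Before its terminal transition, each agent receives a constant step reward $-c\le0$. The tasks are all assignments of terminal rewards in $[-cH,R_{max}]$, where $R_{max}>0$.

Never terminating returns $-cH$, so the lower limit says that no goal is worse than wandering forever. It replaces the undiscounted assumption that improper policies have value $-\infty$. The usual sparse-reward setting, with $c=0$ and non-negative goal rewards, is included.

Define the *weights* $w^i_M(g)=\hat R^i_M(g)+cH\ge0$, and write $w_M(\mathbf g)=(w^i_M(g^i))_{i\le n}$. An agent whose terminal transition into $g$ occurs at timestep $T\ge0$ has return

$$-c\,\frac{1-\gamma^T}{1-\gamma}+\gamma^T\hat R^i_M(g)=-cH+\gamma^Tw^i_M(g).\tag{2}$$

## 3 Task Generalisation via Discounted World Value Functions

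### 3.1 Discounted World Value Functions

By (2), a trajectory matters only through where and when the agents terminate. Let $\Gamma=\{1,\gamma,\gamma^2,\dots\}\cup\{0\}$.

**Definition 1.** *Let $\phi(\mathbf s,\mathbf g,\mathbf s')\in\{0,1\}^n$ have $i$th coordinate $1$ exactly when $s^i\notin\mathcal G^i$ and $s'^i=g^i$. The arrival vector of a trajectory for $\mathbf g$ is $\sum_t\gamma^t\phi(\mathbf s_t,\mathbf g,\mathbf s_{t+1})\in\Gamma^n$. Let $X(\mathbf s,\mathbf g,\mathbf a)$ be the set of arrival vectors of trajectories that begin with $(\mathbf s,\mathbf a)$.*

We store only the vectors that some task strictly prefers to all others.

**Definition 2.** *For $X\subseteq\mathbb R^n$, let $\operatorname{ex}(X)$ be the set of $x\in X$ that uniquely maximise $\langle w,\cdot\rangle$ over $X$ for some witness $w\in(0,\infty)^n$. The optimal discounted world value function is $\Psi^*(\mathbf s,\mathbf g,\mathbf a)=\operatorname{ex}(X(\mathbf s,\mathbf g,\mathbf a))$.*

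Thus $\Psi^*$ holds a minimal convex coverage set for each joint goal. Our subject is its size.

**Definition 3.** *A set $E$ is exposed if $\operatorname{ex}(E)=E$. Let $K(n,\gamma)$ be the supremum of the sizes of exposed subsets of $\Gamma^n$.*

Every set $\operatorname{ex}(X)$ is exposed, so $|\Psi^*(\mathbf s,\mathbf g,\mathbf a)|\le K(n,\gamma)$ in every world. Although $\Gamma^2$ already contains arbitrarily large sets of mutually non-dominated vectors, $K(n,\gamma)$ is finite. All proofs are in the appendix.

**Theorem 1.** *We have $K(1,\gamma)=1$ and $K(n,\gamma)\le nH\,K(n-1,\gamma)$ for $n\ge2$. Hence $K(n,\gamma)\le n!\,H^{n-1}$.*

The reason is that an optimal plan cannot delay everybody by much. If agent $i$ arrives $d_i$ steps later than it could have, then $\sum_i\gamma^{d_i}\ge1$.

### 3.2 Task Generalisation

The discounted WVF does not depend on the task, and it gives the following counterpart of (1).

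**Theorem 2.** *For every task $M$ and every $(\mathbf s,\mathbf a)$,*

$$Q^*_M(\mathbf s,\mathbf a)=-cH\,|\tilde I(\mathbf s)|+\max_{\mathbf g\in\mathcal G}\ \max_{x\in\Psi^*(\mathbf s,\mathbf g,\mathbf a)}\langle w_M(\mathbf g),x\rangle.$$

Acting greedily on this expression solves any task zero-shot, using at most $|\mathcal G|K(n,\gamma)$ terms for each $(\mathbf s,\mathbf a)$.

This number cannot be reduced, even for simple interactions. In a *railway world*, each agent may wait or advance along a track but cannot reverse. A joint action has no effect if it would put two agents in one cell or exchange their cells. There is no other interaction.

**Theorem 3.** *Fix $n\ge2$, $\gamma$ and the number of goals of each agent, and let $K=K(n,\gamma)$. There is a finite railway world with a pair $(\mathbf s,\mathbf a)$ such that:*

*(i) $|\Psi^*(\mathbf s,\mathbf g,\mathbf a)|=K$ for every $\mathbf g$;*

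*(ii) every expression for $Q^*_M(\mathbf s,\mathbf a)$ as a maximum of affine functions of the terminal rewards has at least $|\mathcal G|K$ terms, and every set of joint policies containing an optimal policy for each task has at least $|\mathcal G|K$ members;*

*(iii) deleting tracks gives $2^K-1$ worlds with pairwise different maps $M\mapsto Q^*_M(\mathbf s,\mathbf a)$.*

By (iii), any fixed-length encoding of these values needs at least $K$ bits, whatever inference rule is used.

### 3.3 The Size of a Discounted WVF

#### 3.3.1 Short Horizons

A standard way to resolve conflicts is to rank the agents (Erdmann & Lozano-Pérez, 1987). For an ordering $\sigma$ of the agents, let $x^\sigma$ be the lexicographic maximum of $X$ in that order. The first agent arrives as early as possible, the second as early as possible subject to that, and so on.

**Theorem 4.** *Let $n\ge2$. For every non-empty compact $X\subseteq\Gamma^n$ and every $w\ge0$,*

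$$\max_\sigma\langle w,x^\sigma\rangle\ge\frac{\max_{x\in X}\langle w,x\rangle}{\max\{1,n\gamma\}},$$

*and this factor is best possible. Moreover, $K(n,\gamma)\ge n!$, with equality if and only if $\gamma\le1/n$.*

For $\gamma\le1/n$ it therefore suffices to index the WVF by a joint goal and a priority order. Above this threshold the team must also store compromises.

#### 3.3.2 Long Horizons

Our main results count these compromises. Let

$$\alpha_n=\frac{n(n-1)}{n+1}=n-2+\frac2{n+1}.$$

**Theorem 5.** *For every $n\ge2$ there is a constant $C_n$ such that $K(n,\gamma)\le C_nH^{\alpha_n}$ for all $\gamma$.*

**Theorem 6.** *For all $n\ge2$ and all $\gamma$,*

$$K(n,\gamma)\ge\frac{n!\,(H-1)^{\alpha_n}}{400\,n^{5/2}}.$$

Together with the recursion in Theorem 1, these bounds control the team size and the horizon simultaneously.

**Corollary 1.** *For fixed $n$, $K(n,\gamma)=\Theta(H^{\alpha_n})$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, whenever $2\le n\le H$,*

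$$\frac{n!\,H^{\alpha_n}}{1600\,n^{5/2}}\le K(n,\gamma)\le C_\varepsilon\,n!\,H^{\alpha_n+\varepsilon}.$$

In the worst case, one agent needs one entry per goal, two agents need $\Theta(H^{2/3})$ per joint goal, and three need $\Theta(H^{3/2})$. The requirement diverges as $\gamma\to1$, although (1) needs one entry at $\gamma=1$. This is possible because the extremal worlds change with $\gamma$.

### 3.4 Learning a Discounted WVF

We learn $\Psi^*$ with the convex hull backup of Barrett & Narayanan (2008). Initialise every set to $\{0\}$. On observing $(\mathbf s,\mathbf a,\mathbf s')$, update for every $\mathbf g$:

$$\Psi(\mathbf s,\mathbf g,\mathbf a)\leftarrow\operatorname{ex}\Big(\phi(\mathbf s,\mathbf g,\mathbf s')+\gamma\bigcup_{\mathbf a'}\Psi(\mathbf s',\mathbf g,\mathbf a')\Big).$$

Call a stretch of experience a *sweep* if it updates every pair $(\mathbf s,\mathbf a)$ with $\tilde I(\mathbf s)\neq\emptyset$. Our size bounds hold throughout learning.

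**Theorem 7.** *Every stored set has at most $K(n,\gamma)$ elements at all times. If $\mathcal S$ is finite, then $\Psi=\Psi^*$ after $|\mathcal S|$ sweeps.*

## 4 Counterexamples

No bound independent of the world survives if any one of three assumptions is dropped. In each example below, the first action selects one of arbitrarily many options, and every option is uniquely optimal for some task. The first two use the fact that $2zx-x^2$ is uniquely maximised at $x=z$.

**Goals worse than never terminating.** Option $t$ makes two agents terminate at times $t$ and $2t$. It is uniquely optimal for weights proportional to $(2\gamma^t,-1)$.

**Non-constant step rewards.** Option $t$ charges one agent an immediate extra cost $\gamma^{2t}$ and makes it terminate at time $t$. It is uniquely optimal for the weight $2\gamma^t$, which is admissible for all large $t$.

**Stochastic dynamics.** Option $\theta\in(0,\pi/2)$ sends one agent to two goals with probabilities $\frac12\cos\theta$ and $\frac12\sin\theta$, and otherwise to a trap. It is uniquely optimal for weights proportional to $(\cos\theta,\sin\theta)$.

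## 5 Conclusion

Exact zero-shot task generalisation survives discounting. Each WVF entry must be replaced by up to $K(n,\gamma)$ vectors, a number that is independent of the world and is $\Theta(H^{n(n-1)/(n+1)})$ for a fixed team. Like the undiscounted WVF, our representation is centralised and indexed by joint states and joint goals. Our extremal worlds also use agents that cannot reverse. We leave open whether freely moving agents on a shared grid attain the same worst case.

## A Appendix

### A.1 Proofs & Supporting Lemmas

#### A.1.1 Discounted World Value Functions

For $T\in\mathbb N^n$, with $0\in\mathbb N$, write $\gamma^T=(\gamma^{T_i})_i$. We use three immediate properties of exposed sets.

- A subset of an exposed set is exposed. It therefore suffices to bound finite exposed sets.
- If all points of an exposed set agree on some coordinates, deleting those coordinates leaves an exposed set.
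- In a finite exposed subset of $\Gamma^n$, replacing zeros by a sufficiently large power of $\gamma$ preserves the finitely many strict inequalities satisfied by the witnesses. When computing $K$, we may thus assume $E=\{\gamma^T:T\in A\}$ with $A\subseteq\mathbb N^n$.

**Lemma 1.** *Let $X\subseteq\mathbb R^n$ be non-empty and compact, and let $h_X(w)=\max_{x\in X}\langle w,x\rangle$. Then $\operatorname{ex}(X)$ is determined by the restriction of $h_X$ to $(0,\infty)^n$. If $\operatorname{ex}(X)$ is finite, then $h_{\operatorname{ex}(X)}=h_X$ on $[0,\infty)^n$.*

*Proof.* The function $h_X$ is differentiable at $w$ exactly when the maximiser is unique, and its gradient is then that maximiser. Such points $w$ are dense (Rockafellar, 1970, Corollary 23.5.3 and Theorems 25.1 and 25.5). Hence $\operatorname{ex}(X)$ is the set of gradients of $h_X$ on $(0,\infty)^n$. The two functions agree on a dense subset of this orthant, and continuity completes the proof. □

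**Proof of Theorem 1.** In one dimension only the largest point can be a maximiser, so $K(1,\gamma)=1$.

Let $n\ge2$, and let $E\subseteq\Gamma^n$ be finite and exposed with $|E|\ge2$. Put $m_i=\max_{x\in E}x_i$ and $I_+=\{i:m_i>0\}$.

Take $x\in E$ with witness $w$. Then $\langle w,x\rangle>0$, since it exceeds the value of another non-negative vector. Comparing $x$ with a point whose $i$th coordinate is $m_i$ gives $w_im_i\le\langle w,x\rangle$. Therefore

$$\sum_{i\in I_+}\frac{x_i}{m_i}\ge\sum_{i\in I_+}\frac{w_ix_i}{\langle w,x\rangle}=1.$$

Every non-zero ratio $x_i/m_i$ equals $\gamma^d$ for some $d\in\mathbb N$. Summing over $x\in E$,

$$|E|\le\sum_{i\in I_+}\sum_{d\ge0}\gamma^d\,\big|\{x\in E:x_i=m_i\gamma^d\}\big|\le nH\,K(n-1,\gamma).\qquad\square$$

#### A.1.2 Task Generalisation

**Proof of Theorem 2.** Fix a trajectory, and let $x_{\mathbf g}$ be its arrival vector for $\mathbf g$. Since the weights are non-negative, $\langle w_M(\mathbf g),x_{\mathbf g}\rangle$ is maximised by assigning each agent that terminates the goal it actually reaches. By (2), the team return is

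$$-cH|\tilde I(\mathbf s)|+\max_{\mathbf g}\langle w_M(\mathbf g),x_{\mathbf g}\rangle.$$

The set $X(\mathbf s,\mathbf g,\mathbf a)$ is compact, being a continuous image of $\mathcal A^{\mathbb N}$. Maximise over trajectories, and apply Theorem 1 and Lemma 1. □

**Proof of Theorem 3.** Choose an exposed set $E=\{\gamma^T:T\in A\}$ of size $K$. Let $W$ be the largest coordinate of any $T\in A$, and let $\ell$ be a large integer.

Give each agent $i$ a private start cell and a private junction, from which one move reaches any of its private goals. For each $T\in A$, join the start to the junction by a track $(i,T)$ with positions $0,\dots,\ell+T_i$. The agent chooses a track with its first move.

For each unordered pair of tracks $(i,T)$ and $(j,T')$ with $i\ne j$ and $T\ne T'$, reserve a block of positions $\{p,\dots,p+W+1\}\subseteq\{1,\dots,\ell-1\}$. For large $\ell$ these blocks can be chosen disjoint and non-adjacent. For $0\le q\le W+1$, identify position $p+q$ of one track with position $p+W+1-q$ of the other. The two tracks now share a corridor, which they traverse in opposite directions.

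If all agents use the same label $T$, they never meet. They can then achieve the arrival vector $\gamma^\ell\gamma^T$ for any joint goal.

Suppose instead that two agents use different labels and both terminate. They cannot be in their common corridor simultaneously, since they would face each other and neither could leave. The first is still inside at some time at least $p+W+1$. The second thus reaches its position $p$ at time at least $p+W+2$, and terminates after time $\ell+W$.

It follows that all agents terminating by time $\ell+W$ share a label $T$ (take any $T$ if there are none). The arrival vector is then coordinatewise at most $\gamma^\ell\gamma^T$.

(i) Let $\mathbf s$ be the start state, and let $\mathbf a$ make every agent wait. By the above and Lemma 1, $\Psi^*(\mathbf s,\mathbf g,\mathbf a)=\gamma^{\ell+1}E$ for every $\mathbf g$.

(ii) Fix a term $(\mathbf g,x)$ in Theorem 2. Let $w_M(\mathbf g)$ be a small multiple of a witness for $x$, and set all other weights to zero. All stored vectors are strictly positive, so this term is the unique maximum. It remains so on a non-empty open set of tasks. Any finite maximum of affine functions equal to $Q^*_M(\mathbf s,\mathbf a)$ must therefore contain all $|\mathcal G|K$ of these distinct functions. The claim about policies follows because $Q^\pi_M(\mathbf s,\mathbf a)$ is affine in the terminal rewards for each fixed $\pi$.

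(iii) Keep only the tracks whose labels lie in a non-empty subset $A'\subseteq A$. The same argument shows that the affine pieces of $Q^*_M(\mathbf s,\mathbf a)$ are exactly those indexed by $\mathcal G\times A'$. Different subsets give different functions. □

#### A.1.3 Short Horizons

**Proof of Theorem 4.** We prove the inequality by induction from the trivial case $n=1$. Let $x$ be a maximiser, and assume its value $v$ is positive. Choose $i$ with $w_ix_i\ge v/n$, and let $m_i$ be the largest $i$th coordinate in $X$.

If $x_i<m_i$, then $m_i\ge x_i/\gamma$. Any ordering that begins with $i$ then has value at least $v/(n\gamma)$.

If $x_i=m_i$, apply the induction hypothesis to the slice $\{x'\in X:x'_i=m_i\}$. Some ordering that begins with $i$ has value at least

$$w_ix_i+\frac{v-w_ix_i}{\max\{1,(n-1)\gamma\}}\ge\frac{v}{\max\{1,n\gamma\}}.$$

Now suppose $\gamma\le1/n$. For each witness, some $x^\sigma$ is a maximiser. Every point of a finite exposed set is therefore some $x^\sigma$, and $K(n,\gamma)\le n!$.

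For any $\gamma$ and any integer $W\ge1$, the $n!$ permutations of $(1,\gamma^W,\dots,\gamma^{(n-1)W})$ have equal Euclidean norm. Each is its own witness, so $K(n,\gamma)\ge n!$.

Finally, suppose $n\gamma>1$. Add the point $(\gamma,\dots,\gamma)$ to this set and take $W$ large. Each permutation is still its own witness. For $w=(1,\dots,1)$ the new point has value $n\gamma$, while the permutations have value tending to $1$ as $W\to\infty$. Hence $K(n,\gamma)>n!$. The new point is never a lexicographic maximum, so the factor is best possible. □

#### A.1.4 Long Horizons: Upper Bound

In this subsection, constants in $O(\cdot)$ depend only on $n\ge2$. We use the theorem of Andrews (1963): *a full-dimensional polytope in $\mathbb R^n$ with integer vertices and volume $V$ has $O(V^{(n-1)/(n+1)})$ vertices.*

The next lemma improves this bound when the supporting normals have a small coordinate. Grouping points by both position and normal follows Dudley (1974).

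**Lemma 2.** *Let $A\subseteq\mathbb Z^n$ lie in an axis-parallel cube of side $D\ge1$, and let $1/D\le\eta\le1$. Suppose each $T\in A$ has a probability vector $u$ with $\min_iu_i\le\eta$ and $\langle u,T'-T\rangle>0$ for all $T'\in A\setminus\{T\}$. Then $|A|=O(\eta^{1/(n+1)}D^{\alpha_n})$.*

*Proof.* Translate by an integer vector so that $A\subseteq[0,D]^n$. After splitting $A$ into at most $n^2$ classes and relabelling, assume that $u_1$ is always a largest coordinate and $u_n$ a smallest one. Then $u_n/u_1\le n\eta$.

Write $T/D=(p,y,q)$ with $y\in[0,1]^{n-2}$, and put $\nu=(u_2,\dots,u_{n-1})/u_1\in[0,1]^{n-2}$. Primes refer to a second point $T'$. The hypothesis, applied at $T$ and at $T'$, gives

$$-n\eta\le p'-p+\langle\nu,y'-y\rangle\le n\eta+\langle\nu-\nu',y'-y\rangle.\tag{3}$$

In particular $\langle\nu-\nu',y'-y\rangle\ge-2n\eta$, so

$$\|y-y'\|^2+\|\nu-\nu'\|^2\le\|(y-\nu)-(y'-\nu')\|^2+4n\eta.\tag{4}$$

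Cover $[-1,1]^{n-2}$ by $O(\eta^{-(n-2)/2})$ cubes of side $\sqrt\eta$, and group the points by a cube containing $y-\nu$. For $n=2$ there is one group. Within a group, (4) shows that $\|y-y'\|$ and $\|\nu-\nu'\|$ are $O(\sqrt\eta)$. The middle expression in (3) is therefore $O(\eta)$ in absolute value.

Fix $T$ in a group. For some $C\ge1$ depending only on $n$, the group lies in the parallelepiped

$$P=\Big\{T+z:\ |z_1+\langle\nu,(z_2,\dots,z_{n-1})\rangle|\le C\eta D,\ \ |z_j|\le C\sqrt\eta D\ \ (1<j<n),\ \ |z_n|\le D\Big\},$$

which has volume $O(\eta^{n/2}D^n)$. By hypothesis, every point of the group is a vertex of the group's convex hull.

Since $\eta D\ge1$, the set $P$ contains $T+e_1,\dots,T+e_n$, where the $e_j$ are the standard basis vectors. If the hull is not full-dimensional, repeatedly add one of these points that lies outside its affine hull. This preserves all existing vertices.

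Andrews' theorem now bounds the size of the group by $O(\eta^{\alpha_n/2}D^{\alpha_n})$. Multiplying by the number of groups proves the lemma, because $(\alpha_n-n+2)/2=1/(n+1)$. □

**Proof of Theorem 5.** By Theorem 1 we may assume $H\ge n$. Let $\{\gamma^T:T\in A\}$ be a finite exposed set. For each $T\in A$, fix a witness $w$ and define the agents' *shares* by $u_i=w_i\gamma^{T_i}/\langle w,\gamma^T\rangle$. These form a positive probability vector, and

$$\sum_iu_i\gamma^{T'_i-T_i}<1\qquad\text{for all }T'\in A\setminus\{T\}.\tag{5}$$

By Jensen's inequality, (5) implies $\langle u,T'-T\rangle>0$.

Let $\mu_i=\min_{T'\in A}T'_i$. Then (5) also gives $u_i\gamma^{\mu_i-T_i}\le1$. Since $\ln(1/\gamma)\ge1/H$,

$$0\le T_i-\mu_i\le H\ln(1/u_i).\tag{6}$$

We count the points of $A$ in two cases.

*Case 1: $\min_iu_i\ge H^{-2n}$.* For each integer $j$ with $0\le j\le2n\ln H$, let $A_j$ contain the points with $e^{-j-1}<\min_iu_i\le e^{-j}$. These sets cover the case.

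By (6), $A_j$ lies in a cube of side $D=(j+1)H$. Lemma 2 applies with $\eta=e^{-j/(2n)}$, since $\eta\ge e^{-j}$ and $\eta\ge1/H$. Hence

$$\sum_j|A_j|=O\Big(H^{\alpha_n}\sum_{j\ge0}(j+1)^{\alpha_n}e^{-j/(2n(n+1))}\Big)=O(H^{\alpha_n}).$$

*Case 2: $\min_iu_i<H^{-2n}$.* Sort the shares as $u_{(1)}\ge\dots\ge u_{(n)}$. Since $u_{(1)}\ge1/n\ge1/H$, there is a first $m<n$ with $u_{(m+1)}<H^{-2}u_{(m)}$. Let $J$ be the set of agents with the $m$ largest shares. Then

$$u_{(m)}\ge H^{-2n},\qquad\sum_{i\notin J}u_i<nH^{-2}u_{(m)}\le u_{(m)}/H.$$

No $T'\in A$ has projection $T'_J\le T_J$ coordinatewise with $T'_J\ne T_J$. Otherwise, as $1/\gamma-1>1/H$, the left side of (5) would be at least

$$\sum_{i\in J}u_i+(1/\gamma-1)u_{(m)}>1.$$

Now fix $J$ and consider all points that give rise to it. By (6), their projections onto $J$ lie in a cube of side $2nH\ln H$. By the previous paragraph, each axis-parallel line contains at most one projection. There are thus at most $(1+2nH\ln H)^{m-1}$ projections.

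By Theorem 1, each projection comes from at most $(n-m)!\,H^{n-m-1}$ points. Summing over $J$, this case contributes $O(H^{n-2}(\ln H)^n)$ points. This is $O(H^{\alpha_n})$ because $\alpha_n>n-2$. □

#### A.1.5 Long Horizons: Lower Bound

We choose a well-populated thin shell of a convex function and delete points that lie too close together. This adapts the sphere argument of Behrend (1946) and its thickening by Elkin (2011). Using an entropy function in place of the Euclidean norm retains the factor $n!$.

**Proof of Theorem 6.** If $\gamma<1/2$, then $H-1<1$ and the claim follows from Theorem 4. Assume $\gamma\ge1/2$, and set

$$\lambda=\ln(1/\gamma),\quad L=1/\lambda,\quad N=\lceil nL\rceil,\quad\rho=\tfrac13L^{1/(n+1)},\quad\delta=\tfrac12\lambda^2\rho^2.$$

Then $L\ge\max\{1,H-1\}$ and $\delta=L^{-2+2/(n+1)}/18\le1$.

Let $B=\{1,\dots,N\}^n$. For $t\in B$, put $y(t)=(e^{\lambda t_i})_i$, so that $\gamma^Ny(t)\in\Gamma^n$. Define

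$$f(z)=1+(\lambda z-1)e^{\lambda z},\qquad F(t)=\sum_if(t_i).$$

We have $f(0)=0$, $f'(z)=\lambda^2ze^{\lambda z}$, and $f''\ge\lambda^2$ on $[0,\infty)$. Since $\lambda N\le n+\ln2$, every $t\in B$ satisfies

$$0\le F(t)\le n\lambda Ne^{\lambda N}\le3n^2e^n.\tag{7}$$

For $a,b\ge0$,

$$f(b)-f(a)-\lambda a(e^{\lambda b}-e^{\lambda a})=\int_a^b\lambda^2(z-a)e^{\lambda z}\,dz\ge\tfrac12\lambda^2(b-a)^2.$$

Summing over coordinates gives

$$\lambda\langle t,y(t')-y(t)\rangle\le F(t')-F(t)-\tfrac12\lambda^2\|t'-t\|_2^2.\tag{8}$$

Call $t\in B$ *bad* if some $t'\in B$ satisfies $0<\|t'-t\|_\infty\le\rho$ and $|F(t')-F(t)|\le\delta$. We claim that at most half of $B$ is bad. If $\rho<1$ there are no bad points, so assume $\rho\ge1$.

Fix $v\in\mathbb Z^n$ with $\|v\|_\infty=j$, where $1\le j\le\rho$. Choose $i$ with $|v_i|=j$, and fix all coordinates of $t$ other than $t_i$. Where $t_i$ and $t_i+v_i$ are non-negative, $F(t+v)-F(t)$ is monotone in $t_i$, with slope at least $\lambda^2j$ in absolute value. It therefore lies in $[-\delta,\delta]$ for at most $1+\rho^2/j\le2\rho^2/j$ such integers $t_i$.

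There are at most $2n(3j)^{n-1}$ vectors $v$ with $\|v\|_\infty=j$. The number of bad points is thus at most

$$N^{n-1}\sum_{1\le j\le\rho}4n\,3^{n-1}j^{n-2}\rho^2\le4n\,3^{n-1}\rho^{n+1}N^{n-1}=\tfrac49nL\,N^{n-1}\le\tfrac12N^n.$$

By (7), the range of $F$ is covered by at most $4n^2e^n/\delta$ intervals of length $\delta$. Hence there is a set $B'$ of points that are not bad, with all values of $F$ in one interval, such that

$$|B'|\ge\frac{N^n\delta}{8n^2e^n}\ge\frac{(n/e)^nL^{\alpha_n}}{144\,n^2}\ge\frac{n!\,L^{\alpha_n}}{400\,n^{5/2}}.$$

The last step uses $n!\le e\sqrt n\,(n/e)^n$.

Distinct $t,t'\in B'$ satisfy $|F(t')-F(t)|\le\delta$. As they are not bad, $\|t'-t\|_2>\rho$, and the right side of (8) is negative. Thus $\{\gamma^Ny(t):t\in B'\}$ is exposed, with $t$ as the witness for $\gamma^Ny(t)$. □

**Proof of Corollary 1.** The statement for fixed $n$ follows from Theorems 5 and 6 when $H\ge2$, and from Theorem 1 when $H<2$ or $n=1$. For $2\le n\le H$ we have $(1-1/H)^{\alpha_n}\ge(1-1/H)^H\ge1/4$, which gives the uniform lower bound.

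For the upper bound, fix $m\ge2$ with $2/(m+1)\le\varepsilon$. Theorem 5 covers all $n\le m$. For $n>m$, Theorems 1 and 5 give

$$K(n,\gamma)\le\frac{n!}{m!}H^{n-m}K(m,\gamma)\le C_m\,n!\,H^{n-2+2/(m+1)}\le C_m\,n!\,H^{\alpha_n+\varepsilon}.\qquad\square$$

#### A.1.6 Learning

**Proof of Theorem 7.** By induction on updates, every vector stored at $(\mathbf s,\mathbf g,\mathbf a)$ is the arrival vector of a finite, possibly empty, prefix of a trajectory from $(\mathbf s,\mathbf a)$. Every stored set is therefore an exposed subset of $\Gamma^n$, which proves the size bound.

Fix $\mathbf g$ and $w\in(0,\infty)^n$, and put $q(\mathbf s,\mathbf a)=h_{\Psi(\mathbf s,\mathbf g,\mathbf a)}(w)$. The previous paragraph gives $0\le q(\mathbf s,\mathbf a)\le h_{X(\mathbf s,\mathbf g,\mathbf a)}(w)$. By Lemma 1, each update sets

$$q(\mathbf s,\mathbf a)\leftarrow\langle w,\phi(\mathbf s,\mathbf g,\mathbf s')\rangle+\gamma\max_{\mathbf a'}q(\mathbf s',\mathbf a').$$

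By induction on $j$, at all times after $j$ sweeps, $q$ is at least the best value of a prefix of $j$ steps.

Consider an optimal trajectory of positive value whose last non-zero $\phi$ occurs at time $T$. The states $\mathbf s_1,\dots,\mathbf s_{T+1}$ are distinct. Indeed, termination is irreversible, so a loop contains no termination, and deleting it would strictly increase the value. Hence $T+1\le|\mathcal S|$.

After $|\mathcal S|$ sweeps we therefore have $h_\Psi(w)=h_X(w)$ for every positive $w$. Lemma 1 gives $\Psi=\operatorname{ex}(\Psi)=\operatorname{ex}(X)=\Psi^*$. □
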